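# Value iteration on gainfree Leontief substitution flows: a short proof

Claude

*Autonomous unpublished manuscript*

Jeroslow, Martin, Rardin and Wang showed that $m+1$ rounds of value iteration, started from a sufficiently large constant, decide whether a gainfree Leontief substitution flow problem on $m$ vertices is infeasible, is unbounded or has an optimum. In the last case, optimal dual and primal solutions are obtained in $O(mp)$ operations, where $p$ counts the nonzero matrix entries. We give a short proof for the original algorithm that makes no use of bases or extreme points. It rests on one inequality for the distance from the iterates to an arbitrary dual feasible vector. The acyclicity of extreme flows, on which the original proof depends, becomes a corollary.

*Key words:* Leontief substitution systems, value iteration, directed hypergraphs, Bellman–Ford method, strongly polynomial algorithms.

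## Introduction

Call $Ax=b$, $x\ge 0$ a *Leontief substitution system* if $b\ge0$ and no column of $A$ has two positive entries. A column can be read as an activity that makes at most one good out of several others. The system is *gainfree* if no cycle of activities returns more of a good than was put in.

The extreme points of Leontief substitution systems were characterized by Veinott (1968). Jeroslow, Martin, Rardin and Wang (1992), cited below as JMRW, recast the systems as flows on directed hypergraphs and isolated the gainfree case. Their main result (Theorem 3.6 with Corollary 3.7) is that an extension of the Bellman–Ford method solves every linear program over a gainfree system in strongly polynomial time. They credit earlier forms of the convergence statement to Erickson (1988) and to Ullman and Van Gelder (1988). More recently, Kimura and Makino (2023) extended the algorithm so that it also certifies infeasibility and unboundedness.

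The proof in JMRW goes through the structure of bases. Veinott's theorems and an analysis of cycle matrices show that basic feasible flows are acyclic. An optimal basis then divides the vertices into levels, and the iterates are shown to become correct level by level. Vertices that cannot receive net flow require a second pass with artificial hyperarcs.

We instead compare the iterates with an *arbitrary* dual feasible vector below the starting point. The gap between the two cannot shrink when it is passed around a gainfree cycle, and this gives convergence in a few lines (Section 2). The same lemma, applied with zero costs, settles primal feasibility. Section 3 assembles the theorem, quoting only Farkas' lemma. Section 4, which the proof does not need, recovers the acyclicity and integrality theorems of JMRW and shows that Farkas' lemma can also be avoided. The ideas taken from earlier work are identified at the end of Section 3.

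## 1. Hypergraph notation

Let $A$ be a rational $m\times n$ matrix with at most one positive entry in each column, scaled to equal 1. Rows are *vertices* $i\in V$, and columns $A_e$ are *hyperarcs* $e\in H$. The *head* $h(e)$ is the row containing the $+1$. The *tails* $j\in T(e)$ are the rows with negative entries, and their *weights* are $a_{je}=-A_{je}>0$. A hyperarc without a head is a *sink*, and one with a head but no tails is a *source*.

For rational $b\ge0$ and $c$, the *Leontief substitution flow problem* is

$$\min\{cx \mid Ax=b,\ x\ge 0\}. \tag{P}$$

Put

$$f_e(u)=c_e+\sum_{j\in T(e)}a_{je}u_j .$$

Each $f_e$ is nondecreasing. The dual constraints $uA\le c$ read

$$u_{h(e)}\le f_e(u)\qquad\text{for all } e\in H, \tag{D}$$

where the left side is 0 for a sink. We use Farkas' lemma in this form: if (D) has no solution, then some $r\ge0$ has $Ar=0$ and $cr<0$ (Schrijver, 1986, Section 7.3).

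A *directed cycle* consists of distinct vertices $v_1,\dots,v_l$ and hyperarcs $e_1,\dots,e_l$ with $v_q\in T(e_q)$ and $h(e_q)=v_{q+1}$, where $v_{l+1}=v_1$. The problem is *gainfree* if every directed cycle satisfies

$$\prod_{q=1}^{l}a_{v_qe_q}\ge 1. \tag{1}$$

We write $\mathbf 1_i$ for a unit vector and set $k=\min\{m,n\}$, so that at most $k$ vertices are heads. The number of nonzeros in $A$ is $p$. In operation counts we assume, as usual, that $A$ has no zero row or column.

## 2. Finite convergence

From a starting vector $u^0$, define

$$u_i^t=\min\Big\{u_i^{t-1},\ \min_{e:\,h(e)=i}f_e(u^{t-1})\Big\},\qquad t=1,2,\dots \tag{2}$$

If $u_i^t<u_i^{t-1}$, choose any $e$ attaining the minimum, and say that $i$ *drops along $e$ in round $t$*. Thus $u^t$ solves (D) exactly when it satisfies the sink constraints and nothing drops in round $t+1$.

**Lemma 2.1.** *Let the problem be gainfree, and let $c$ and $u^0$ be arbitrary. If (D) has a solution $y\le u^0$, then $u^k$ solves (D).*

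**Proof.** If $y\le u^{t-1}$, then $y_{h(e)}\le f_e(y)\le f_e(u^{t-1})$ for all $e$. By induction, every gap $d^t=u^t-y$ is nonnegative and every $u^t$ satisfies the sink constraints. It remains to rule out a drop in round $k+1$.

Suppose $i$ drops along $e$ in round $t\ge2$. Then $f_e(u^{t-1})<u_i^{t-1}\le f_e(u^{t-2})$, so some tail $j$ of $e$ dropped in round $t-1$. Moreover,

$$d_i^t\ \ge\ f_e(u^{t-1})-f_e(y)\ =\ \sum_{l\in T(e)}a_{le}d_l^{t-1}\ \ge\ a_{je}d_j^{t-1}. \tag{3}$$

Starting from a drop in round $k+1$, step backward from $i$ to $j$ in this way. All vertices met are heads, so one repeats by round 1. The first repetition closes a directed cycle through a vertex $v$ that drops in two rounds $s<t$. Chaining (3) around this cycle and using (1) gives $d_v^t\ge d_v^s$. But $u_v^t<u_v^{t-1}\le u_v^s$, a contradiction. □

## 3. Correctness of the algorithms

The first procedure of JMRW adds flags and labels to recursion (2). A flag is their *nontriv*$(i)$ = "true".

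**Value Iteration.**

*Step 1.* Set $u_i^0=M$ for all $i$, and flag the head of every source.

*Step 2.* In round $t=1,2,\dots$, compute $u^t$ by (2). Whenever $i$ drops along a hyperarc $e$ whose tails are all flagged, *record* the drop: flag $i$, and set $e[i]\leftarrow e$ and $t[i]\leftarrow t$. Stop after a round without a drop, or after round $m+1$.

After a round without a drop nothing would ever change, so we may argue as if all $m+1$ rounds were performed.

To specify $M$, take positive integers $D$ and $K$ such that $DA$ and $Dc$ are integral and $|c_e|+\sum_{j\in T(e)}a_{je}\le K$ for all $e$. For the rest of the paper, the problem is gainfree and

$$M>M_0=2(DK)^{k+1}. \tag{4}$$

Such an $M$ behaves like an infinitely large symbol.

**Lemma 3.1.** *For $0\le t\le k$ we have $u^t=M\alpha^t+\beta^t$, with vectors $\alpha^t\ge0$ and $\beta^t$ that do not depend on $M>M_0$. Moreover:*

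(i) *The $\alpha^t$ are the iterates (2) for zero costs and the all-ones starting vector.*

(ii) *If $i$ drops along $e$ in round $t\le k$, then $\alpha_i^t=\sum_{j\in T(e)}a_{je}\alpha_j^{t-1}$. If $i$ does not drop, then $\alpha_i^t=\alpha_i^{t-1}$.*

(iii) *Whether $u^k$ solves (D) does not depend on $M>M_0$.*

**Proof.** Say that a pair $(\alpha,\beta)$ *represents* the number $M\alpha+\beta$, and that it has *order $t$* if $D^t\alpha$ is a nonnegative integer and $|\beta|\le K^t$. A pair of order $t$ also has order $t+1$. For pairs of order $k+1$, the represented numbers compare as the pairs do lexicographically, since $\alpha<\alpha'$ implies

$$M(\alpha'-\alpha)\ge M/D^{k+1}>2K^{k+1}\ge\beta-\beta'.$$

Represent each $u_i^0$ by $(1,0)$. If the $u_j^{t-1}$ are represented by pairs of order $t-1$, then $f_e(u^{t-1})$ is represented by

$$\Big(\sum_{j\in T(e)}a_{je}\alpha_j^{t-1},\ \ c_e+\sum_{j\in T(e)}a_{je}\beta_j^{t-1}\Big),$$

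which has order $t$. So the minima in (2), and the tests of $u^k$ against (D), are lexicographic comparisons of pairs that do not involve $M$. This gives the representation and (iii). Reading off first coordinates gives (i) and (ii). □

Let $N=\{i\mid \alpha_i^k=0\}$.

**Lemma 3.2.** *The vertices flagged at the end are those of $N$, and (P) is feasible if and only if $b$ vanishes outside $N$. Each $i\in N$ drops during the first $k$ rounds, and its last drop in those rounds is recorded.*

**Proof.** We show by induction on $t\le k$ that if $\alpha_i^t=0$, then $i$ has a last drop in rounds $1,\dots,t$ and this drop is recorded. Since $\alpha_i^0=1$, such a drop exists, say along $e$ in round $s$, and $\alpha_i^s=0$. By Lemma 3.1(ii), every tail $j$ of $e$ has $\alpha_j^{s-1}=0$. By induction these tails were flagged before round $s$, so the drop is recorded. In particular, all of $N$ is flagged.

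Now consider the cone $C=\{Ax\mid x\ge0\}$. A vertex $i$ is first flagged through a hyperarc $e$ whose tails, if any, were flagged earlier, and

$$\mathbf 1_i=A_e+\sum_{j\in T(e)}a_{je}\mathbf 1_j .$$

Hence $C$ contains $\mathbf 1_i$ for every flagged $i$, and so it contains every $b\ge0$ that vanishes outside $N$.

Conversely, apply Lemma 2.1 to the iterates $\alpha^t$, with zero costs and $y=0$. It gives $\alpha^kA\le0$. Every $b\ge0$ in $C$ therefore has $\alpha^kb\le0$, and so vanishes outside $N$. Taking $b=\mathbf 1_i$ shows that every flagged $i$ lies in $N$. □

Thus $N$ is the set of *nontrivial* vertices in the terminology of Veinott and JMRW. The second procedure of JMRW builds a flow from the labels.

**Primal Retrieval.**

*Step 1.* Set $x\leftarrow0$ and $g\leftarrow b$.

*Step 2.* Take the flagged vertices $i$ in order of nonincreasing $t[i]$. With $e=e[i]$, set $x_e\leftarrow g_i$ and add $a_{je}x_e$ to $g_j$ for every $j\in T(e)$.

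**Lemma 3.3.** *Suppose that (P) is feasible and $u=u^k$ solves (D). Then $t[j]<t[i]$ for every $i\in N$ and every tail $j$ of $e[i]$. Primal Retrieval returns an optimal flow, and $u$ is dual optimal.*

**Proof.** Nothing drops after round $k$. By Lemma 3.2, the labels $e=e[i]$ and $t=t[i]$ of any $i\in N$ therefore describe its last drop, and the tails of $e$, being flagged, lie in $N$. We have

$$u_i=f_e(u^{t-1})\ge f_e(u)\ge u_i ,$$

so equality holds throughout. Thus the dual constraint of $e$ is tight, and $u_j^{t-1}=u_j$ for every tail $j$. The latter means that $t[j]<t$.

Consequently all additions to $g_i$ occur before $i$ is processed, and

$$x_{e[i]}=b_i+\sum_{e:\,i\in T(e)}a_{ie}x_e .$$

This is row $i$ of $Ax=b$. Rows outside $N$ have no demand and meet no flow. Clearly $x\ge0$. Since $x$ uses only tight hyperarcs, $cx=uAx=ub$, and both solutions are optimal by weak duality. □

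**Theorem 3.4** (JMRW, Theorem 3.6). *Apply Value Iteration, with $M$ as in (4), to a gainfree Leontief substitution flow problem on $m$ vertices. Say that the run covers $b$ if every $i$ with $b_i>0$ is flagged at the end. Then:*

(i) *(P) has an optimum if and only if the run covers $b$, some round $t\le m+1$ has no drop, and the final vector satisfies the sink constraints.*

(ii) *(P) is infeasible if and only if the run does not cover $b$.*

(iii) *(P) is unbounded if and only if the run covers $b$ and either $u^{m+1}\ne u^m$ or the final vector violates a sink constraint.*

**Proof.** Part (ii) is contained in Lemma 3.2. Assume then that the run covers $b$, so that (P) is feasible. Exactly one of the conditions in (i) and (iii) holds.

Suppose (D) has a solution $y$. By Lemma 2.1, $u^k$ solves (D) whenever $M\ge\max_i y_i$. By Lemma 3.1(iii), it does so for every $M>M_0$. Since $k\le m$, the condition in (i) holds, and Lemma 3.3 supplies an optimum.

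Suppose (D) has no solution. Then the condition in (i) fails, since it would make the final vector a solution. So the condition in (iii) holds, and (P) is unbounded by Farkas' lemma. □

**Corollary 3.5** (JMRW, Corollary 3.7). *Under the same hypotheses, Value Iteration takes $O(mp)$ operations. If (P) has an optimum, the final vector is dual optimal, and Primal Retrieval finds an optimal flow in $O(p)$ further operations. For a suitable $M$, the whole computation is strongly polynomial.*

**Proof.** Optimality was shown above. Each round takes $O(p)$ operations. Primal Retrieval sorts the labels $t[i]\le m$ into buckets and reads each column at most once.

Let $D$ be the product of the denominators in $A$ and $c$, and let $K$ be one plus the sum of the absolute values of their numerators. Then $M=M_0+1$ has polynomial size and takes $O(p)$ operations to compute. By induction, $D^tu^t$ is integral and $|u_i^t|\le K^tM$. Each of the at most $m$ retrieval steps multiplies a common denominator of $g$ by $D$, and its largest entry by at most $1+K$. All numbers therefore have polynomial size. □

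Condition (4) covers the starting values of JMRW, who take $M>2^{1+4n^2\phi}$, with $\phi$ the largest encoding size of a dual inequality. Indeed, we may choose $D\le2^{n\phi}$ and $K=2^\phi$, and then

$$M_0\le 2^{1+(n+1)^2\phi}\le 2^{1+4n^2\phi}.$$

Two details of their printed statement need correction.

- The size $\phi$ must take the sink inequalities into account. Let $b=0$, give vertex 1 a source of cost 0, and make vertex 2 the only tail, with weight 1, of a sink of cost $-L$. The zero flow is optimal, yet $u_2=M$ violates the sink constraint if $L>M$.
- The bound on the stopping round in their part (i) must be $\le m+1$, as it is in their proof. A single vertex with a source already needs two rounds.

Rationality serves only to make $M_0$ explicit and to measure sizes. For real data, only finitely many pairs $(\alpha,\beta)$ can be formed in $k+1$ rounds. Lemma 3.1, and with it Theorem 3.4, then holds for all sufficiently large $M$.

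Several ingredients above are known. Both algorithms are due to JMRW, as are the invariant $y\le u^t$ and the ordering of the labels $t[i]$ (their Lemmas 3.1 and 3.3). Tracing updates backward until a vertex repeats is the classical Bellman–Ford argument. The closest work is that of Kimura and Makino (2023), who use this trace on gainfree systems while maintaining a flow vector for each component of each iterate. They also treat $M$ as a lexicographic symbol in order to certify primal infeasibility.

Related convergence bounds appear in program analysis, for integer equations with expansive operators (Gawlitza and Seidl, 2007; Gawlitza et al., 2009) and for certain ordered semirings (Kühnrich et al., 2009). Measuring labels against a feasible potential is familiar from Edmonds and Karp (1972). The simplification offered here consists of inequality (3), which replaces both the optimal basis and the flow vectors, and the second use of Lemma 2.1 at zero costs.

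## 4. Extreme solutions, integrality and rays

The structural result from which JMRW start (their Theorem 2.5) now follows from the algorithm.

**Corollary 4.1.** *The support of a basic feasible solution of a gainfree Leontief substitution system contains no directed cycle, no sink, and at most one hyperarc into each vertex.*

**Proof.** Assign cost 0 to the support and cost 1 to all other hyperarcs. The support columns are linearly independent, so the given solution is the unique optimum, and Primal Retrieval returns it. That procedure uses only the hyperarcs $e[i]$, along which $t[\cdot]$ strictly increases from tail to head. □

Their Theorems 4.1 and 4.2 follow as well.

**Corollary 4.2.** *Let $A$ be integral with positive entries equal to 1, and let the Leontief substitution flow problem (P) have an optimum. If $c$ is integral, there is an integral dual optimum. If $b$ is integral, there is an integral optimal flow.*

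**Proof.** All weights are at least 1, so (1) holds. Take $M$ integral, and note that neither procedure divides. □

Finally, the one appeal to Farkas' lemma can be replaced by a construction. The ray below is that of Kimura and Makino, whose stated running time is $O(m^3n)$. Evaluating it backward reduces this to $O(mp)$.

**Theorem 4.3.** *If the problem is gainfree and (D) has no solution, then a vector $r\ge0$ with $Ar=0$ and $cr<0$ can be found in $O(mp)$ operations.*

**Proof.** Run Value Iteration, storing the hyperarc of every drop. Then add an artificial source of cost $M$ at each vertex $i$, and let $z^{i,0}$ be the unit flow on it. If $i$ drops along $e$ in round $t$, put

$$z^{i,t}=\mathbf 1_e+\sum_{j\in T(e)}a_{je}z^{j,t-1}. \tag{5}$$

Otherwise put $z^{i,t}=z^{i,t-1}$. By induction, $z^{i,t}\ge0$ meets the demand $\mathbf 1_i$ at cost $u_i^t$. Its total artificial flow and its cost on $H$ form a pair of order $t$ representing this cost.

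If $u^k$ violates the constraint of a sink $e$, let $z=\mathbf 1_e+\sum_{j\in T(e)}a_{je}z^{j,k}$ and $z'=0$. Otherwise some vertex drops in round $k+1$. The backward trace in Lemma 2.1 does not depend on $y$, and yields a vertex $v$ and rounds $s<t\le k+1$. Let $z=z^{v,t}$ and $z'=z^{v,s}$. Chaining (5) around the cycle and using (1) gives $z\ge z'$.

In both cases $r=z-z'$ is nonnegative, meets zero demand and has negative cost. Since pairs of order $k+1$ compare lexicographically, $z$ carries no more total artificial flow than $z'$. Hence $r$ carries none.

To compute $z$ or $z'$, substitute (5) from the last round back to the first, keeping one coefficient per vertex and accumulating the terms $\mathbf 1_e$. Each round takes $O(p)$ operations. □

## 5. Conclusion

Gainfreeness enters the proof of Theorem 3.4 at one point: a nonnegative gap cannot decrease on its way around a cycle. With the given costs this yields dual feasibility whenever the dual has a solution, and with zero costs it identifies the demands that can be met. Acyclicity and integrality then follow from the algorithm. The separate characterization of binary extreme flows in JMRW is not treated here.
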